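# Distance Exploration Is Informative for Every Isotropic Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Bayesian optimization usually explores where the predictive variance of a Gaussian process (GP) is large. Distance exploration (DE) ignores the GP and picks the point farthest from the observations. We ask how much information this can lose when the kernel and the noise level are chosen after the points. In dimension three and higher, the loss is only a constant factor. The same $n$ points collect a constant fraction of the maximum information gain for every continuous isotropic kernel, every length-scale and every signal-to-noise ratio up to $\exp(n^{1/d})$. No smoothness or spectral condition is needed. For kernels that remain positive definite in one more dimension, the result holds in every dimension and at every noise level. We also show that separation is necessary for such a guarantee, and that no design has it for all isotropic kernels on the line.

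## 1 Introduction

Bayesian optimization (BO) is a standard tool for tuning costly experiments and learning algorithms. When evaluations can run in parallel, a common design spends one point of each batch on an upper confidence bound (UCB) and the others on learning the function [1, 2].

Nguyen et al. [3] proposed UCB-DE, which chooses these other points by Euclidean distance alone. They motivate it through the GP variance given only the nearest observation, and relate it to greedy inference in a determinantal point process (DPP). However, that surrogate is only an upper bound on the true variance, so it does not show that the selected points are informative. Since DE never sees the kernel, one set of points has to serve all kernels. Can an isotropic kernel hide most of its information from these points?

**Related work.** Maximizing the predictive variance collects a $1-1/e$ fraction of the maximum information gain [4], but it requires the kernel and the noise level. This rule is a form of farthest-point sampling in feature space [5]. In the input space, farthest-point sampling gives quasi-uniform designs [6]. Johnson, Moore and Ylvisaker [7] proved the closest earlier result: maximin distance designs become D-optimal in the limit of weak correlation. For kernels of finite smoothness, variance maximization itself yields quasi-uniform points [8]. Kim, Hong and Lee [9] recently derived regret bounds for exploration by greedy packing. These results concern a limiting regime or have kernel-dependent constants. We know of no earlier guarantee that is uniform over isotropic kernels.

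**Contribution.** We prove such a guarantee for UCB-DE without changing the algorithm. The main obstacle is aliasing. A kernel may have its spectrum on thin shells far above the Nyquist frequency $n^{1/d}$, where fill-distance bounds give nothing. We show that for $d\ge3$ the curvature of these shells prevents aliasing on every separated set. This use of curvature follows work on the distance problem [10, 11].

## 2 Distance Exploration for Isotropic Kernels

We state the results in this section and prove them in the supplement.

### 2.1 Distance exploration and information gain

Let $\mathcal X\subset\mathbb R^d$ be compact with positive volume. After translation and scaling, $\mathcal X\subset\mathbb B_1$, where $\mathbb B_r$ is the closed ball of radius $r$ about the origin. A kernel is *isotropic* if it is continuous, positive semidefinite and a function of $\|x-y\|$.

For a list of points $Y$, with repetitions allowed, let $K_Y$ be the kernel matrix. With noise variance $\sigma^2>0$, the information gain and its maximum are
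$$G(Y)=\tfrac12\log\det(I+\sigma^{-2}K_Y),\qquad \gamma_n=\max_{Y\in\mathcal X^n}G(Y).$$

**Algorithm 1** UCB-DE [3]. Start from data $\mathcal D_0$. In each of $T$ rounds:

1. Select one point by UCB.
2. Select $B-1$ further points in turn, each maximizing the distance to the nearest of all points selected so far.
3. Evaluate the batch.

We assume $B\ge2$ and $|\mathcal D_0|\le TB$. The final data $\mathcal D_T$ have $N=|\mathcal D_0|+TB$ points, of which $n=T(B-1)\ge N/4$ come from DE.

**Lemma 1.** *Whatever the other points are, the DE points have pairwise distances at least $\eta n^{-1/d}$, where $\eta^d=\operatorname{vol}(\mathcal X)/(4\operatorname{vol}\mathbb B_1)$.*

### 2.2 Connection to GP Predictive Variance

We compare designs through the *soft rank*
$$\operatorname{sr}(K)=\sum_i\min\{1,\lambda_i(K)\}.$$
It is within a factor of two of the effective dimension $\operatorname{tr}K(I+K)^{-1}$.

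**Theorem 2.** *Let $\eta\in(0,1]$ and $A\ge1$. Let $X\subset\mathbb B_1$ consist of $n$ points with pairwise distances at least $\eta n^{-1/d}$. Let $k$ be an isotropic kernel on $\mathbb R^d$, and assume one of the following:*

*(a) $d\ge3$ and $k(x,x)\le\exp(An^{1/d})$;*

*(b) $k$ extends to an isotropic kernel on $\mathbb R^{d+1}$.*

*Then every list $Y$ of at most $n$ points of $\mathbb B_1$ satisfies*
$$\operatorname{sr}(K_X)\ge c\,\operatorname{sr}(K_Y).$$
*The constant $c>0$ depends only on $d,\eta,A$ in case (a), and only on $d,\eta$ in case (b).*

**Corollary 3.** *Every run of UCB-DE satisfies*
$$G(\mathcal D_T)\ge c\,\gamma_N$$
*simultaneously for all $k$ and $\sigma$ such that $\sigma^{-2}k$ satisfies (a) or (b). Here $c>0$ depends only on $\mathcal X$ and, in case (a), on $A$.*

The chain rule gives $G(\mathcal D_T)=\frac12\sum_i\log(1+\sigma^{-2}\sigma_{i-1}^2(x_i))$, where $\sigma_{i-1}^2$ is the true predictive variance. By this measure, a rule that knows the kernel can gain only a constant factor over DE.

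Case (a) covers any fixed or polynomially small noise level. Case (b) covers the squared exponential, Matérn and rational quadratic kernels with no restriction on noise or dimension.

### 2.3 Spectral Analysis

Fix $X$ and $Y$ as in Theorem 2, and put $m=n^{1/d}$. By Schoenberg's theorem [12], an isotropic kernel on $\mathbb R^d$ has the form
$$k(x,y)=\int_{[0,\infty)}\int_{S^{d-1}}e^{it\theta\cdot(x-y)}\,d\theta\,d\mu(t).$$
Here $d\theta$ is the uniform probability measure, and the finite measure $\mu$ is the *radial spectrum*. Constants $c,C$ depend only on $d,\eta$, and on $A$ where it appears.

Low frequencies need only stationarity.

**Lemma 4.** *There is $\varepsilon=\varepsilon(d,\eta)\in(0,\frac12]$ with the following property. Suppose $p=\lfloor\varepsilon m\rfloor\ge1$ and $k(x,y)=\int e^{i\xi\cdot(x-y)}d\Lambda(\xi)$, where $\Lambda$ is finite and compactly supported. Then*
$$\operatorname{sr}(K_Y)\le C\big(\operatorname{sr}(K_X)+n\tau\big),\qquad \tau=\int\Big(\frac{(2\|\xi\|)^p}{p!}\Big)^2d\Lambda(\xi).$$

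High frequencies do not alias if no shell carries too much mass.

**Lemma 5.** *Let $d\ge3$. Suppose the radial spectrum $\nu$ is supported on $[2m,\infty)$, has mass $M\le1$, and satisfies $\nu([j,j+1))\le j^{d-1}/n$ for all integers $j\ge1$. Then $\operatorname{sr}(K_X)\ge cnM$.*

An arbitrary spectrum reduces to this case through a stopping-time decomposition of Calderón–Zygmund type.

**Lemma 6.** *Let $d\ge3$, and let $S\ge(A+d)m$ be a power of two. If $\mu$ is supported on $[S,\infty)$ and has mass at most $e^{Am}$, then $\operatorname{sr}(K_Y)\le C\operatorname{sr}(K_X)$.*

### 2.4 Necessity of Separation and Isotropy

A single kernel already forces an informative design to be separated.

**Proposition 7.** *Let $k(x,y)=\exp(-n^{2/d}\|x-y\|^2)$ and $\sigma=1$. If $W\in\mathcal X^n$ has $G(W)\ge\alpha\gamma_n$, then $W$ contains at least $c\alpha^2n$ points with pairwise distances at least $c\sqrt\alpha\,n^{-1/d}$, where $c=c(\mathcal X)>0$.*

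Thus a design is within a constant factor of optimal for all the kernels of Theorem 2 if and only if a constant fraction of its points is separated at scale $n^{-1/d}$.

On the line, no design works for all isotropic kernels.

**Proposition 8.** *For every $W\in[0,1]^n$ there is an isotropic kernel on $\mathbb R$ with $k(x,x)=1$ such that, at $\sigma=1$,*
$$G(W)\le\tfrac12\log(1+n)+1,\qquad\gamma_n=\tfrac n2\log2 .$$

Applying this kernel to one coordinate of a cube shows that isotropy cannot be weakened to stationarity in any dimension.

### 2.5 Connection to Determinantal Point Processes

The DPP with matrix $I+\sigma^{-2}K$ gives a set $Y$ the weight $e^{2G(Y)}$. Corollary 3 therefore makes the link proposed in [3] quantitative. The accumulated UCB-DE design attains a constant fraction of the largest log-weight, for all these DPPs at once. We make no such claim for a single batch conditioned on the past.

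## 3 Example and Limitations

**Random waves.** Take $d=3$, $\sigma=1$ and
$$k(x,y)=\frac{\sin(s\|x-y\|)}{s\|x-y\|},\qquad s=n^{2/5}.$$
Neighbouring DE points are many wavelengths apart. The nearest-observation variance $1-k^2$ of [3] is therefore $1-o(1)$ at every DE point, which suggests an information gain of order $n$.

The true order is smaller. For $a\le1$ and large $n$, the angular approximation in the proof of Lemma 6 gives $\operatorname{sr}(aK_Y)\le C\min\{s^2,an\}$. Lemma 5 gives the matching lower bound for $X$. By (2) below, both $G(X)$ and $\gamma_n$ are of order $n^{4/5}\log n$. The surrogate is off by a polynomial factor, yet the design it selects is optimal up to a constant.

**Limitations.** We have not optimized the dependence of $c$ on the dimension, and we prove no new regret bound. For kernels that do not extend to $\mathbb R^{d+1}$, two cases remain open: $d=2$, and signal-to-noise ratios beyond $\exp(O(n^{1/d}))$ when $d\ge3$.

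## References

[1] E. Contal, D. Buffoni, A. Robicquet, and N. Vayatis. Parallel Gaussian process optimization with upper confidence bound and pure exploration. In *ECML PKDD*, 2013.

[2] T. Kathuria, A. Deshpande, and P. Kohli. Batched Gaussian process bandit optimization via determinantal point processes. In *NIPS*, 2016.

[3] V. Nguyen, S. Gupta, S. Rana, C. Li, and S. Venkatesh. Distance exploration for scalable batch Bayesian optimization. 2017. See also arXiv:1811.01466.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *ICML*, 2010.

[5] G. Shabat. The geometry of the pivot: a note on lazy pivoted Cholesky and farthest point sampling. arXiv:2601.03706, 2026.

[6] L. Pronzato and A. Zhigljavsky. Quasi-uniform designs with optimal and near-optimal uniformity constant. *J. Approx. Theory*, 294, 2023.

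[7] M. E. Johnson, L. M. Moore, and D. Ylvisaker. Minimax and maximin distance designs. *J. Statist. Plann. Inference*, 26, 1990.

[8] T. Wenzel, G. Santin, and B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms. *J. Approx. Theory*, 262, 2021.

[9] H. Kim, J. Hong, and K. Lee. Exploration strategies for Gaussian process bandit optimization with inference regret guarantees. arXiv:2610.16187, 2026.

[10] K. J. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 32, 1985.

[11] A. Iosevich and M. Rudnev. Distance measures for well-distributed sets. *Discrete Comput. Geom.*, 38, 2007.

[12] I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

[13] R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 159, 1993.

## Supplement

### A Preliminaries

Hilbert spaces are complex. If $K$ is the Gram matrix of vectors $\phi_i$, the Eckart–Young theorem gives
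$$\operatorname{sr}(K)=\min_E\Big\{\dim E+\sum_i\operatorname{dist}(\phi_i,E)^2\Big\},\tag{1}$$
where $E$ ranges over subspaces. We use four facts.

- **(F1)** Soft rank is monotone in the positive semidefinite order, and $\operatorname{sr}(K+K')\le\operatorname{sr}(K)+\operatorname{sr}(K')$. For the latter, take direct sums in (1). By continuity it extends to convergent series.
- **(F2)** If $U$ is a linear contraction and $K'$ is the Gram matrix of $U\phi_i+e_i$, then $\operatorname{sr}(K')\le2\operatorname{sr}(K)+2\sum\|e_i\|^2$. To see this, use $UE$ in (1).
- **(F3)** For a stationary kernel of variance $\kappa$, we have $\operatorname{sr}(K_X)\ge\min\{1,\kappa\}$ and $\operatorname{sr}(K_Y)\le n\min\{1,\kappa\}$.
- **(F4)** If $\operatorname{tr}K^2\le C\operatorname{tr}K$ with $C\ge1$, then $\operatorname{sr}(K)\ge\operatorname{tr}K/(4C)$. This follows from $\min\{1,\lambda\}\ge a\lambda-a^2\lambda^2$ with $a=1/(2C)$.

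The identity $\log(1+\lambda)=\int_0^1\frac{a\lambda}{1+a\lambda}\frac{da}a$ gives
$$2G(Y)\le\int_0^1\operatorname{sr}(a\sigma^{-2}K_Y)\frac{da}a\le4G(Y).\tag{2}$$

Let $\widehat X(\zeta)=\sum_{x\in X}e^{i\zeta\cdot x}$. Every ball $Q$ of radius $m$ satisfies the classical large sieve bound
$$\int_Q|\widehat X|^2\le Cn^2.\tag{3}$$
Indeed, the open balls $D_x$ of radius $\eta/(2m)$ about the points of $X$ are disjoint, and each has volume $v=c/n$. The Fourier transform of the indicator of such a ball has modulus at least $v/2$ on $\mathbb B_m$. Apply Plancherel's theorem to $\sum_xe^{i\zeta_0\cdot x}1_{D_x}$, where $\zeta_0$ is the centre of $Q$. This gives $\frac{v^2}4\int_Q|\widehat X|^2\le(2\pi)^dnv$.

We also use Wongkew's theorem [13] in the following form. Let $Z$ be the zero set of a nonzero real polynomial of degree at most $q$ on $\mathbb R^d$, and let $qh\le1$. Then the $h$-neighbourhood of $Z\cap\mathbb B_2$ has volume at most $C_d\,qh$.

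### B Proof of Lemma 1

When a DE point is selected, at most $N$ points are present. If its distance to them is $r$, the closed balls of radius $r$ about them cover $\mathcal X$. Hence $\operatorname{vol}\mathcal X\le4nr^d\operatorname{vol}\mathbb B_1$. ∎

### C Proof of Lemma 4

Assume $\Lambda\ne0$. Let $\phi(x)=e^{i\xi\cdot x}\in L^2(\Lambda)$, and let $\psi(x)$ be its Taylor polynomial of degree $p-1$. Then $\|\phi(x)-\psi(x)\|^2\le\tau$ on $\mathbb B_2$.

Let $E$ attain (1) for $X$, and put
$$r=\operatorname{sr}(K_X)+n\tau,\qquad g(x)=\operatorname{dist}(\psi(x),E)^2.$$
The function $g$ is a real polynomial of degree at most $2p$, and $\sum_{x\in X}g(x)\le2r$. So $g(x)\le4r/n$ for at least $n/2$ points of $X$. In particular, $g-5r/n$ is a nonzero polynomial. Let $Z$ be its zero set.

A ball $D_x$ that meets $Z$ lies in the $(\eta/m)$-neighbourhood of $Z\cap\mathbb B_2$. By Wongkew's theorem, this neighbourhood has volume at most $2C_d\varepsilon$. For small enough $\varepsilon$, at most $n/4$ of the balls meet $Z$. By connectedness, at least $n/4$ of them lie in
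$$\Omega=\{x\in\mathbb B_2:g(x)\le5r/n\}.$$
Thus $\operatorname{vol}\Omega\ge c$.

Choose $z$ uniformly in $\mathbb B_3$, and let $Y_z$ list those $y\in Y$ with $y+z\in\Omega$. Each $y$ is kept with probability $\operatorname{vol}\Omega/\operatorname{vol}\mathbb B_3\ge c$.

Let $H$ be obtained from $K_Y$ by capping its eigenvalues at one. Since $H\preceq K_Y$ and $0\preceq H\preceq I$, passing to principal submatrices gives
$$\operatorname{sr}(K_{Y_z})\ge\sum_{y\in Y_z}H_{yy}.$$
Taking expectations, some $z$ has $\operatorname{sr}(K_{Y_z})\ge c\operatorname{tr}H=c\operatorname{sr}(K_Y)$. By stationarity and (1),
$$\operatorname{sr}(K_{Y_z})=\operatorname{sr}(K_{Y_z+z})\le\dim E+n(10r/n+2\tau)\le13r.\qquad∎$$

### D Proof of Lemma 5

Let $f_{s,t}$ be the density of $\zeta=s\theta+t\theta'$, where $\theta,\theta'$ are independent and uniform on $S^{d-1}$. Then
$$\operatorname{tr}K_X^2\le2\iint_{t\le s}\int|\widehat X(\zeta)|^2f_{s,t}(\zeta)\,d\zeta\,d\nu(t)\,d\nu(s).\tag{4}$$

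The variable $u=\theta\cdot\theta'$ has density $c_d(1-u^2)^{(d-3)/2}$. The radius $\rho=\|\zeta\|$ satisfies
$$\rho^2=s^2+t^2+2stu\ge s^2(1-u^2).$$
Changing variables and using $d\ge3$, we get
$$f_{s,t}(\zeta)=c_d'\frac{(1-u^2)^{(d-3)/2}}{st\rho^{d-2}}\le\frac{C}{s^{d-2}t\rho}\qquad(s-t\le\rho\le s+t),$$
and $f_{s,t}=0$ elsewhere.

*The region $\rho\ge m$.* At most $3t/m$ shells $\{jm\le\rho<(j+1)m\}$ meet the support of $f_{s,t}$, and they have $1\le j\le2s/m$. Each is covered by $Cj^{d-1}$ balls of radius $m$. By (3), the inner integral over this region is at most
$$\frac{3t}m\max_j\frac{Cj^{d-1}n^2}{s^{d-2}t\,jm}\le\frac{Cn^2}{m^d}=Cn.$$
This region contributes at most $CnM^2$ to (4).

*The region $\rho<m$.* Here $t\ge s-\rho\ge s/2$, and $\nu([s-\rho,s])\le(\rho+2)s^{d-1}/n$. Therefore
$$\int_{t\le s}f_{s,t}(\zeta)\,d\nu(t)\le\frac Cn\Big(1+\frac1\rho\Big).$$
We have $\int_{\mathbb B_m}(1+1/\rho)|\widehat X|^2\le Cn^2$, using $|\widehat X|\le n$ for $\rho\le1$ and (3) for $\rho>1$. This region contributes at most $CnM$.

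Hence $\operatorname{tr}K_X^2\le CnM=C\operatorname{tr}K_X$, and (F4) finishes the proof. ∎

### E Proof of Lemma 6

Assume $\mu\ne0$. We use the features
$$\phi(x)(\theta,t)=e^{it\theta\cdot x}\in L^2(S^{d-1})\otimes L^2(\mu).$$
Let $\Gamma\ge6$ be an integer, fixed at the end. Until then, the constants $c,C$ do not depend on $\Gamma$.

Consider the dyadic intervals $J\subset[S,\infty)$ of length $|J|\ge1$. If $s_J$ is the left endpoint, then $J\subset[s_J,2s_J)$. Set
$$b_J=|J|s_J^{d-1}/n,\qquad \ell=\ell_J=\Gamma|J|.$$
Let $\pi_j$ be a monic polynomial of degree $j$ with the least norm $h_j$ in $L^2(\mu|_J)$. We may take its zeros in $\bar J$, because moving a zero to the nearest point of $\bar J$ does not increase $|\pi_j|$ on $J$.

Call $J$ *heavy* if $h_\ell>\ell!\sqrt{b_J}$, and *light* otherwise. Write $K^J$ for kernel matrices with radial spectrum $\mu|_J$.

**Step 1: a light interval satisfies $\operatorname{sr}(K^J_Y)\le C\Gamma nb_J$.**

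For $|u|\le1$, interpolate $t\mapsto e^{itu}$ at the zeros of $\pi_\ell$, with multiplicity. By the Hermite–Genocchi formula, the error is at most $|\pi_\ell(t)|/\ell!$. So on $J$, each $\phi(y)$ is within squared distance $b_J$ of the functions that are polynomials of degree below $\ell$ in $t$.

Next take $q=15s_J$. The Taylor polynomial of $e^{it\theta\cdot y}$ of degree $q-1$ has error at most $(2s_J)^q/q!\le e^{-q}$. So $\phi(y)$ is within squared distance $e^{Am-2q}\le1/n\le b_J$ of the functions that are polynomials of degree below $q$ in $\theta$.

The two orthogonal projections act on different tensor factors, so they commute. Their product has rank at most $C\ell q^{d-1}$ and squared error at most $2b_J$. The claim follows from (1).

**Step 2: a heavy interval can imitate a flat spectrum.**

Let $\tilde\mu_J$ be the uniform measure on $J$ with mass $b_J$. For $g\in L^2(\mu|_J)$, let $U_Jg$ be its orthogonal projection onto the polynomials of degree below $\ell$, viewed in $L^2(\tilde\mu_J)$. This is well defined because $h_\ell>0$ forces $\mu|_J$ to have more than $\ell$ support points.

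The $\pi_j$ are orthogonal. We have $|\pi_j|\le|J|^j$ on $J$. Also $h_\ell\le|J|^{\ell-j}h_j$, as one sees from the monic polynomial $(t-s_J)^{\ell-j}\pi_j$. For $\deg P<\ell$ and $t\in J$, the Cauchy–Schwarz inequality gives
$$\frac{|P(t)|^2}{\|P\|^2_{L^2(\mu|_J)}}\le\sum_{j<\ell}\frac{\pi_j(t)^2}{h_j^2}\le\frac{\ell|J|^{2\ell}}{h_\ell^2}\le\frac{\ell(e/\Gamma)^{2\ell}}{b_J}\le\frac1{b_J}.$$
Thus $U_J$ is a contraction.

Now let $g(t)$ be $\cos tu$ or $\sin tu$, with $|u|\le1$. By a classical argument, $g-U_Jg$ has at least $\ell$ zeros in $\bar J$. Otherwise, multiply it by the polynomial of degree below $\ell$ that vanishes at its sign changes. The product has one sign and fewer than $\ell$ zeros. Its $\mu|_J$-integral is then nonzero, which contradicts orthogonality.

So $U_Jg$ interpolates $g$ at $\ell$ points, and $|g-U_Jg|\le|J|^\ell/\ell!\le e/\Gamma$ on $J$. Consequently
$$\|U_Je^{itu}-e^{itu}\|^2_{L^2(\tilde\mu_J)}\le2(e/\Gamma)^2b_J.\tag{5}$$

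**Step 3: the decomposition.**

Partition $[S,\infty)$ into the maximal heavy intervals and the remaining unit intervals, which are light. On a remaining interval, let $\tilde\mu_J$ be $\mu|_J$ scaled down to mass $\min\{\mu(J),b_J\}$, and let $U_J$ be the identity.

Put $\tilde\mu=\sum\tilde\mu_J$. Its mass $\tilde M$ is finite, since each $U_J$ is a contraction that fixes constants. Let
$$M=\min\{1,\tilde M\},\qquad\nu=(M/\tilde M)\tilde\mu.$$
We claim that
$$\operatorname{sr}(K_Y)\le C\Gamma nM.\tag{6}$$

This is trivial if $M=1$. If $M<1$, no interval $[2^j,2^{j+1})$ is heavy, since it would have $b_J\ge1$. Every maximal heavy interval $J$ then has a light parent $J'\subset[S,\infty)$, with $b_{J'}\le2b_J$. Step 1 gives
$$\operatorname{sr}(K^J_Y)\le\operatorname{sr}(K_Y^{J'})\le C\Gamma nb_J.$$
On a remaining interval, Step 1 and (F3) give $\operatorname{sr}(K_Y^J)\le C\Gamma n\min\{\mu(J),b_J\}$. Summing with (F1) proves (6).

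The measure $\nu$ satisfies the hypotheses of Lemma 5. The maps $U_J$, applied in $t$ for each $\theta$, form a contraction into $L^2(S^{d-1})\otimes L^2(\nu)$. By (5), it sends $\phi(x)$ to within squared distance $2(e/\Gamma)^2M$ of the feature of $x$ for $\nu$. Lemma 5 and (F2) give
$$cnM\le2\operatorname{sr}(K_X)+4(e/\Gamma)^2nM.$$
Fix $\Gamma=\Gamma(d,\eta)$ so that the last term is at most $cnM/2$. Then $\operatorname{sr}(K_X)\ge cnM/4$, and (6) completes the proof. ∎

### F Proof of Theorem 2

By (F3), we may assume that $n$ is large enough to give $p=\lfloor\varepsilon m\rfloor\ge2d$. Then $p\ge\varepsilon m/2$. By (F1), it suffices to split the spectral measure into a bounded number of pieces and treat each separately.

**Case (a).** Choose a power of two $S$ with $(A+d)m\le S<2(A+d)m$. Lemma 6 handles the frequencies $\|\xi\|\ge S$.

Choose $\delta>0$ with $(4e\delta/\varepsilon)^\varepsilon\le e^{-A-d}$. Split the remaining frequencies into a bounded number of pieces, each inside a ball of radius $\delta m$. Translating a spectral measure conjugates its kernel matrices by diagonal unitaries, so we may centre each ball at the origin.

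For a piece of mass $\kappa\le e^{Am}$, the bound $n\le e^{dm}$ and (F3) give
$$n\tau\le n\kappa(4e\delta/\varepsilon)^{\varepsilon m}\le\kappa e^{-Am}\le\min\{1,\kappa\}\le\operatorname{sr}(K_X).$$
Lemma 4 now applies with its error term absorbed.

**Case (b).** The spectral measure is $\int\Lambda_s\,d\mu(s)$. Here $\Lambda_s$ is the projection to $\mathbb R^d$ of the uniform probability measure on the sphere of radius $s$ in $\mathbb R^{d+1}$.

For $s>0$, its density on $\mathbb B_s$ is $c_ds^{-d}(1-\|\xi\|^2/s^2)^{-1/2}$. Hence $\Lambda_s\ge c_0V_s$ for some $c_0=c_0(d)\in(0,1]$, where $V_s$ is the uniform probability measure on $[-s/\sqrt d,s/\sqrt d]^d$.

Let $q=\lfloor p/(2d)\rfloor$. Fix $\delta=\delta(d,\eta)>0$ so small that every $s\le\delta m$ satisfies
$$s\le qd,\qquad n\Big(\frac{(2s)^p}{p!}\Big)^2\le c_0\Big(\frac s{9p}\Big)^p\le1.\tag{7}$$
This is possible because $((2s)^p/p!)^2\le(s/(9p))^p(36e^2s/p)^p$.

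*The piece $s>\delta m$.* Let $\kappa$ be its mass. For $s\ge t$, the density of $V_s*V_t$ is at most $Cs^{-d}$ and is supported in $\mathbb B_{2s}$. By (3),
$$\int|\widehat X|^2\,d(V_s*V_t)\le Cn.$$
Scale $c_0\int V_s\,d\mu(s)$ down to mass $c_0\min\{1,\kappa\}$. Then (F4) and (F1) give $\operatorname{sr}(K_X)\ge cn\min\{1,\kappa\}$, which suffices by (F3).

*The piece $s\le\delta m$.* Let $\kappa$ be its mass, and put $\tau'=\int((2s)^p/p!)^2d\mu(s)\ge\tau$. By (7), $n\tau'\le\kappa$. If $n\tau'\le1$, Lemma 4 and (F3) finish the proof. Otherwise, scale the kernel down until $n\tau'=1$. It is enough to prove $\operatorname{sr}(K_X)\ge cn$ for the scaled kernel.

We need a standard bound of Turán type. For $0<a\le1$ and $P(\omega)=\sum_{j<q}w_je^{ij\omega}$,
$$\frac1{2a}\int_{-a}^a|P|^2\ge(a/18)^{2q}\sum_j|w_j|^2.\tag{8}$$
To check it, interpolate at the $q$ nodes $e^{i(\omega_0+2aj/q)}$. On the unit circle, the moduli of the Lagrange polynomials sum to at most $(\pi q/a)^{q-1}/(q-1)!\le(9/a)^q$. Hence
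$$\sum_j|w_j|^2\le\sup|P|^2\le(9/a)^{2q}\sum_j|P(\omega_0+2aj/q)|^2.$$
Averaging over $\omega_0\in[-a,-a+2a/q]$ and using $q\le4^q$ gives (8).

Take the grid $Y_0=\{0,\dots,q-1\}^d/(q\sqrt d)\subset\mathbb B_1$, which has $q^d\le n$ points. Under $V_s$, its kernel matrix is the $d$-th tensor power of the form in (8), with $a=s/(qd)$. Its smallest eigenvalue is at least
$$(s/(18qd))^{2qd}\ge(s/(9p))^p.$$
By (7), $K_{Y_0}\succeq n\tau'I=I$. Lemma 4 gives $q^d\le C(\operatorname{sr}(K_X)+1)$. The scaled kernel has variance at least one, so $\operatorname{sr}(K_X)\ge1$. Therefore $\operatorname{sr}(K_X)\ge cq^d\ge cn$. ∎

### G Proof of Corollary 3

Let $X$ be the DE points. By Lemma 1, Theorem 2 applies to $a\sigma^{-2}k$ for every $a\in(0,1]$. Then (2) gives $G(X)\ge c\gamma_n$. Information gain is monotone and subadditive in the list of points, so $G(\mathcal D_T)\ge G(X)$ and $\gamma_N\le4\gamma_n$. ∎

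### H Proofs of Propositions 7 and 8

*Proposition 7.* A farthest-point design of size $n$ is $c/m$-separated, so its kernel matrix has $\operatorname{tr}K^2\le Cn$. By (F4) and $\log(1+\lambda)\ge\min\{1,\lambda\}\log2$, we get $\gamma_n\ge c_1n$ for some $c_1=c_1(\mathcal X)>0$.

Put $\beta^2=\alpha c_1/2$. Take a maximal $(\beta/m)$-separated subset of $W$, of size $n'$, and let $E$ be the span of its features. Every feature of $W$ is within squared distance $1-e^{-2\beta^2}\le2\beta^2$ of $E$.

So $K_W=K_1+K_2$ with both terms positive semidefinite, $\operatorname{rank}K_1\le n'$, $\operatorname{tr}K_1\le n$ and $\operatorname{tr}K_2\le2\beta^2n$. Using $\log(1+\lambda)\le\sqrt\lambda$,
$$2\alpha c_1n\le2G(W)\le\log\det(I+K_1)+\operatorname{tr}K_2\le\sqrt{nn'}+\alpha c_1n.$$
Hence $n'\ge(\alpha c_1)^2n$. ∎

*Proposition 8.* For an integer $\omega\ge1$, let
$$k(x,y)=\Big|\frac1n\sum_{j=0}^{n-1}e^{2\pi ij\omega(x-y)}\Big|^2.$$
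The points $j/(n\omega)$, $0\le j<n$, have the identity as their kernel matrix. By Hadamard's inequality, $\gamma_n=\frac n2\log2$.

By Dirichlet's approximation theorem, $\omega$ can be chosen so that $\omega x$ is arbitrarily close to an integer for all $x\in W$. Then $K_W$ is arbitrarily close to the all-ones matrix, whose information gain is $\frac12\log(1+n)$. ∎
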